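# Identification and optimal estimation with functional outcomes missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional outcomes that are entirely missing for some units, when the probability of being observed depends on the outcome itself. This probability may be any positive function of the covariates and of finitely many values or interval averages of the curve, taken at unknown times. We show that the complete-data law and the missingness mechanism are both identified if the population changes sufficiently more smoothly in time than individual curves do. No instrument, shadow variable or parametric model is needed, and the missing at random assumption becomes testable. For curves of regularity $H$ and a population of smoothness $\gamma$, the threshold is $\gamma=2H$. Given $N$ candidate mechanisms, we construct weights that remove the selection bias at the rate $(\log N/n)^{(\gamma-2H)/(2\gamma-2H)}$, and we prove that this rate is minimax optimal. For a linear model with Gaussian errors and an arbitrary response function, a closed-form estimator attains the optimal rate for the mean and yields simultaneous confidence bands.

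## 1 Introduction

We consider the mean of a functional outcome when some units provide no curve at all. Liu, Ecker, Schelin and de Luna (2024) developed outcome regression and doubly robust estimators for this problem; see also Belloni et al. (2017) and Testa et al. (2025). These estimators assume that the curves are missing at random (MAR) given the covariates. Liu et al. (2024) single out this assumption as restrictive, and as untestable without further conditions. It fails, for example, if consent to the use of one's income records depends on one's income when consent is requested.

For a scalar outcome, the observed data are always compatible with MAR (Molenberghs et al., 2008). Identification without MAR usually rests on an auxiliary variable satisfying an exclusion restriction (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016) or on parametric assumptions. Even a normal outcome with logistic selection is not identified (Miao, Ding and Geng, 2016). If the response probability is bounded below but otherwise arbitrary, a normal mean can be estimated only at a logarithmic rate (Ma et al., 2024). For object-valued outcomes, Kurisu, Okamoto and Otsu (2026) obtain bounds.

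In this paper we show that a functional outcome can reveal its own selection mechanism. Suppose that $Y$ is a smooth mean $\mu$ plus an Ornstein–Uhlenbeck process, and that the response indicator $Z$ depends on $Y(t_0)$. Then
$$E\{Y(t)\mid Z=1\}=\mu(t)+b\,e^{-|t-t_0|},$$
where $b$ is the bias at $t_0$. The respondents regress to the mean on both sides of $t_0$, and the resulting kink determines $b$. We turn this observation into a nonparametric identification theorem. We then find the optimal rate of estimation, which approaches $n^{-1/2}$ as the population becomes smoother.

Several ingredients have precedents. The kink is a continuous-time form of the dip described by Ashenfelter (1978). James (1973) and Heckman and Robb (1985) use stationarity to correct for selection on a previous outcome. Kneip, Poß and Sarda (2016) and Poß et al. (2020) use cusps of a cross-covariance to locate points of impact in functional regression. Our weights are related to instrumental calibration (Chang and Kott, 2008) and to minimax estimation of stationary density ratios (Liu, Li, Tang and Zhou, 2018). They are selected by pairwise comparisons, as in Baraud, Birgé and Sart (2017). To our knowledge, the identification of outcome-dependent missingness from smoothness in time is new, as are the threshold and the rates.

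Section 2 gives the model, the estimators and the results. Section 3 discusses their scope. The longer proofs are in the Appendix.

## 2 Theory and method

### 2.1 Model and semi-parametric estimation

We observe $n$ independent copies of $(X,Z,ZY)$. The covariate $X$ is arbitrary, $Y$ is a measurable process on $[0,1]$, and $Z\in\{0,1\}$. Let $P$ be the law of $(X,Y)$, and put $\pi(X,Y)=\Pr(Z=1\mid X,Y)$ and $\mu=E(Y)$.

For a finite set $S\subset(0,1)$, a function $v(X,Y)$ is *based on $S$* if it depends on $Y$ only through $Y(S)=\{Y(s)\}_{s\in S}$. In the *version with averages*, it may also depend on the integrals of $Y$ between points of $S$. We write
$$v_u=v\{X,Y(\cdot+u)\},\qquad \bar v=E(v\mid X),\qquad \|v\|^2=E(v^2).$$

Fix an integer $r\ge1$. For a step $a>0$ and $l=0,\dots,r$, define the differences
$$\Delta_{a,l}v=\sum_{j=0}^r(-1)^{r-j}\binom rj v_{(j-l)a},\qquad D_av=\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}v_{ja}.$$
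Given a bandwidth $h$, let
$$Dv=\frac1h\int_h^{2h}D_av\,da,\qquad J(v)=\frac1{(r+1)h}\sum_{l=0}^r\int_h^{2h}(\Delta_{a,l}v)^2\,da,\qquad \mathcal E(v)=E\,J(v).$$
Both $Dv$ and $J(v)$ can be computed for each respondent. The operator $D$ annihilates functions of $X$ and commutes with multiplication by them. Since $D_av$ is a linear combination of the $\Delta_{a,l}v$, we have $(Dv)^2\le CJ(v)$. Here and below, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or $v$.

We call $P$ *regular on $S$*, with constants $\gamma,H,L>0$, if the following hold for all $h\le1/L$ and all $v$ based on $S$ with $|v|\le1$:

- **(A1)** Smooth population: $|E(Dv)|\le Lh^{\gamma-H}\mathcal E(v)^{1/2}$.
- **(A2)** Rough individuals: $\mathcal E(v)\ge L^{-1}h^{2H}\|v-\bar v\|^2$.
- **(A3)** Approximate summation by parts: $E(vDv)\ge\frac12\mathcal E(v)-Lh^{2(\gamma-H)}$.

We take $L$ large enough for all shifted times to lie in $[0,1]$. None of the conditions involves $\pi$.

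To interpret (A1), suppose that the density of $\{X,Y(S+u)\}$ relative to its law at $u=0$ is Hölder of order $\gamma\le2r$, as a map from $u$ into $L^2$. Then $|E(Dv)|\le Ch^\gamma\|v-\bar v\|$, and (A2) turns this into (A1). Condition (A2) says that no nontrivial function of $Y(S)$ evolves with mean-square regularity greater than $H$. As for (A3), a stationary process has $E(vDv)=\mathcal E(v)$. For $r=1$, (A3) follows from (A1) after enlarging $L$, because then
$$E(vDv)=\mathcal E(v)+\tfrac12E\{D(v^2)\},\qquad \mathcal E(v^2)\le4\mathcal E(v).$$

For examples, let $G$ be a centred, continuous, stationary Gaussian process on $\mathbb R$ with spectral density
$$f(\omega)\asymp(1+|\omega|)^{-2\nu-1},\qquad \nu>0.\tag{1}$$
This includes all Matérn processes. Let $\mathbb S^b$ be the $L^2$ Sobolev space of order $b$ on $\mathbb R$.

**Lemma 1.**

*(a) Let $Y=W+G$, where $(X,W)$ is independent of $G$. Put $H=\nu$, or $H=\nu+1$ in the version with averages, and let $H<\gamma-H\le r$. Suppose that $W$ takes values in a bounded subset of $\mathbb S^{\nu+1/2+\gamma-H}$. Then $P$ is regular on every $S$. The constant $L$ depends on $S$ only through its size and its distance from $\{0,1\}$.*

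*(b) Given $X$, let $Y$ be a Markov chain on a fixed finite state space. Suppose that its transition intensities are bounded away from zero and have bounded Hölder norms of order $\gamma\in(1,2r]$ in time. Then $P$ is regular on every $S$ with $H=1/2$, in the version without averages.*

In (a) the law of $(X,W)$ is otherwise arbitrary and $G$ may be arbitrarily small, so these laws are weakly dense among laws of continuous curves. In the version without averages, regularity also passes to any pointwise transformation $\phi\{X,Y(t)\}$.

We look for a weight $w(X,Y)$ that restores MAR among the respondents. Its failure to do so is measured by
$$I(w)=\|\pi w-E(\pi w\mid X)\|.$$
Let $\mathcal W$ be a set of $N$ candidate weights, each based on a finite set and with values in $[1,1/\kappa]$. Different candidates may use different times. Writing $\mathbb P_n$ for the sample average, define
$$T(w,w')=\mathbb P_n\Big[Z\Big\{w\,D(w/w')-\frac\kappa4J(w/w')\Big\}\Big],\qquad 
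\hat w\in\arg\min_{w\in\mathcal W}\max_{w'\in\mathcal W}T(w,w').\tag{2}$$
If $w'$ is correct, weighting by $w$ leaves a cusp in the mean of $(w/w')_u$ at $u=0$. The statistic $T(w,w')$ detects this cusp.

### 2.2 Main results

We first establish identification, then an upper bound for (2), and then a matching lower bound. Theorems 1 and 2 hold with or without averages.

**Theorem 1.** *Fix $r$. Consider all pairs $(P,\pi)$ such that $\pi>0$ is based on some finite set, and $P$ is regular on every finite set with some constants satisfying $\gamma>2H$. In this model the law of $(X,Z,ZY)$ determines $P$, and it determines $\pi$ almost surely.*

*Proof.* Let $(P,\pi)$ and $(P',\pi')$ give the same observed law, so that $\pi\,dP=\pi'\,dP'$. Then $P$ and $P'$ are equivalent, and
$$q=\frac{\pi'}{\pi+\pi'}=\frac{dP}{d(P+P')}$$
is bounded and based on the union of the two sets of times. Label the pairs so that $\gamma-H\le\gamma'-H'$ on this union. Since $q$ is the density of $P$ with respect to $P+P'$,
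$$E_P(qDq)+E_{P'}(qDq)=E_P(Dq).$$
Apply (A3) to both terms on the left and (A1) on the right. This gives
$$\tfrac12\mathcal E_P(q)\le Ch^{\gamma-H}\mathcal E_P(q)^{1/2}+Ch^{2(\gamma-H)},$$
so $\mathcal E_P(q)\le Ch^{2(\gamma-H)}$. By (A2), $\|q-\bar q\|\le Ch^{\gamma-2H}$. Letting $h\to0$ shows that $q$ is almost surely a function of $X$. The law of $X$ is the same under $P$ and $P'$, so $q=1/2$. Hence $P=P'$ and $\pi=\pi'$. ∎

In particular, the observed law determines $\mu$ and determines whether MAR holds.

**Theorem 2.** *Let $\pi\ge\kappa$. Suppose that $P$ is regular, with common constants and $\gamma>2H$, on the union of the sets used by any two members of $\mathcal W$. Put $\delta=\min_{w\in\mathcal W}I(w)$. For $h\le1/L$ and $0<\alpha<1$, with probability at least $1-\alpha$,*
$$I(\hat w)\le C\Big[h^{\gamma-2H}+h^{-H}\Big\{\delta+\sqrt{\frac{\log(2N/\alpha)}n}\Big\}\Big],$$
*where $C$ depends only on $r$, $\kappa$ and $L$.*

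*Proof.* See Appendix B. ∎

If the term in braces is at most $\varepsilon_n\to0$, the choice $h=\varepsilon_n^{1/(\gamma-H)}$ gives
$$I(\hat w)\le C\varepsilon_n^{(\gamma-2H)/(\gamma-H)}.$$
Taking $\mathcal W$ to be a net covers nonparametric models for $\pi$. The theorem does not assume that $\pi$ is based on a finite set; any such misspecification is included in $\delta$.

Unknown times cost at most a logarithm. In the setting of Lemma 1(a), let
$$\pi=F_\theta\{X,Y(t_1),\dots,Y(t_k)\}\ge\kappa,$$
where $F$ is uniformly Lipschitz in the outcome values and in a bounded Euclidean parameter $\theta$. Let the $t_j$ be unknown points of a compact subinterval of $(0,1)$. As $Y$ is Hölder continuous in mean square, a polynomially fine grid for $(\theta,t_1,\dots,t_k)$ gives $\delta\le n^{-1/2}$ with $\log N=O(\log n)$.

To estimate $\mu$, we replace $Z$ by $Z\hat w$ in the doubly robust estimator. Put $e(X)=E(Z\hat w\mid X)$ and $m(X)=E(Y\mid X)$, with $\hat w$ held fixed. Let $\hat e\ge\kappa$ and $\hat m$ be any fits of these functions. On a second, independent sample of size $n$, compute
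$$\hat\mu_{DR}=\mathbb P_n\Big\{\hat m+\frac{Z\hat w}{\hat e}(Y-\hat m)\Big\}.$$
For curves, $\|\cdot\|^2$ includes integration over $[0,1]$.

**Corollary 1.** *Suppose that $\pi\ge\kappa$ and that $\|Y\|$ and $\|\hat m\|$ are bounded by a constant. Conditionally on the fits,*
$$\|\hat\mu_{DR}-\mu\|\le C\big\{I(\hat w)+\|\hat e-e\|\,\|\hat m-m\|+n^{-1/2}\big\}.$$

*Proof.* The integrated variance is $O(1/n)$. The bias equals
$$E\{(\pi\hat w-e)(Y-m)/\hat e\}+E\{(e/\hat e-1)(m-\hat m)\},$$
and the Cauchy–Schwarz inequality bounds both terms. ∎

The next result shows that neither the rate nor the threshold can be improved, even if the selection time and the error law are known.

**Theorem 3.** *Let $G$ satisfy (1) with unit variance, put $H=\nu$, and fix $t_0\in(0,1)$. Consider $Y=m(X)+G$, where $G$ is independent of $X$, each $m(x)$ lies in the unit ball of $\mathbb S^{\gamma+1/2}$, and $\pi$ is based on $\{t_0\}$.*

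*(a) Let $\gamma>2H$ and $1\le K\le n$. There are $2^K$ such pairs $(P,\pi)$, with $\pi\ge1/4$, over which every estimator $\hat w\ge1$ satisfies*
$$\max E\{I(\hat w)^2\}\ge c\,(K/n)^{(\gamma-2H)/(\gamma-H)}.$$
*For $K=1$, every estimator of the mean satisfies $\max\|\hat\mu-\mu\|\ge c\,n^{-(\gamma-2H)/(2\gamma-2H)}$.*

*(b) If $\gamma<2H$, then $\mu$ is not identified, even when $\pi$ is logistic in $Y(t_0)$.*

*Proof.* See Appendix C. ∎

Take $\mathcal W$ to consist of the $2^K$ functions $1/\pi$. Then Lemma 1 and Theorem 2 attain the first bound in (a), and Corollary 1 attains the second when $\hat e$ is a truncated sample average and $\hat m=0$. For Brownian regularity and $\gamma=2$, the optimal rate for the mean is $n^{-1/3}$.

### 2.3 Feasible estimation and simultaneous confidence bands

With a linear outcome model, no candidate set is needed. Let
$$Y(t)=X^\top\beta(t)+G(t).\tag{3}$$
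Here $G$ satisfies (1), has unknown covariance and is independent of $X$. The vector $X$ contains a constant, and $E(XX^\top)$ is finite and nonsingular. The function $\beta$ is Hölder of order $\gamma$, where $H=\nu$ and $2H<\gamma\le2r$. The Gaussian simulation design of Liu et al. (2024) has this form, with $\nu=3/2$. Let $\pi>0$ be any measurable function of $U=(X^\top,Y(S)^\top)^\top$, for a known set $S$ of $k$ times.

Among the respondents, regress $Y(t)$ on $U$ by least squares, with coefficients $\hat\theta(t)$ on $X$ and $\hat\lambda(t)$ on $Y(S)$. Regress also the $k$-vector $DY(S)$ on $U$, with fitted value $\hat AX+\hat BY(S)$ and residual covariance $\hat\Omega$. With $\bar X$ the average over all $n$ units, define
$$\hat y=-\hat B^{-1}\hat A\bar X,\qquad \hat\mu(t)=\hat\theta(t)^\top\bar X+\hat\lambda(t)^\top\hat y.$$
Thus $\hat y$ is the value of $Y(S)$ at which the predicted curve has no cusp. With $\hat z=(\bar X^\top,\hat y^\top)^\top$, put
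$$\hat\ell=\hat z^\top\Big(\sum_iZ_iU_iU_i^\top\Big)^{-1}\hat z,\qquad \hat V=\hat\ell\,\hat B^{-1}\hat\Omega\hat B^{-\top}.$$

**Theorem 4.** *Under (3), let $h\to0$ and $nh^{2H}\to\infty$. Then*
$$\sup_t|\hat\mu(t)-\mu(t)|=O_P(h^{\gamma-2H}+n^{-1/2}h^{-H}).$$
*If also $nh^{2(\gamma-H)}\to0$, the band*
$$\hat\mu(t)\pm\Big[\{\chi^2_{k,1-\alpha}\,\hat\lambda(t)^\top\hat V\hat\lambda(t)\}^{1/2}+n^{-1/2}\log n\Big]$$
*has width $O_P(n^{-1/2}h^{-H})$ and asymptotic simultaneous coverage at least $1-\alpha$. If moreover MAR holds, and $\hat\mu_{OR}$ is the usual outcome regression estimator based on $X$ alone, then*
$$\{\hat y-\hat\mu_{OR}(S)\}^\top\hat V^{-1}\{\hat y-\hat\mu_{OR}(S)\}\overset d\to\chi^2_k.$$

*Proof.* See Appendix D. ∎

The choice $h=n^{-1/(2\gamma-2H)}$ gives the rate of Theorem 3, now in supremum norm. The last statement provides a test of MAR.

## 3 Discussion

We have shown that, for functional outcomes, MAR can be replaced by smoothness of the population in time, when selection acts through finitely many values or interval averages. The price is a factor $(\gamma-2H)/(\gamma-H)$ in the exponent of the rate, and this price is unavoidable.

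The assumptions are substantive. A real break in the population at a selection time would be mistaken for selection. Dependence on a latent permanent trait, or on a smoothly weighted average of the curve, is not covered. Some restriction of this kind is necessary, since the argument for Theorem 3(b) applies to any Cameron–Martin shift once $\pi$ may depend on the whole path.

We have also assumed that respondents' curves are observed without noise on both sides of the selection times. Measurement error, a data-driven bandwidth and the boundary case $\gamma=2H$ remain open. So does the optimal rate for $\mu$ itself when both $P$ and $\pi$ are nonparametric.

# Appendix

## A Proof of Lemma 1

Let $Q$ be the law of $G$. By (1), its Cameron–Martin space $\mathcal H$ is $\mathbb S^{\nu+1/2}$ with an equivalent norm. We use three standard Gaussian facts (Janson, 1997).

1. For $\varphi\in\mathcal H$, the law of $\varphi+G$ has $Q$-density $\Lambda_\varphi=\exp\{\iota(\varphi)-\|\varphi\|_{\mathcal H}^2/2\}$, where $\iota$ is a linear isometry into the centred Gaussian variables.
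2. For a continuous linear functional $\xi$, the standard deviation of $\xi(G)$ is the maximum of $\xi(\varphi)$ over $\|\varphi\|_{\mathcal H}\le1$.
3. The maximal correlation between square-integrable functions of two jointly Gaussian vectors equals their largest canonical correlation.

### A.1 Part (a)

We condition on $(X,W)$ and obtain bounds uniform in its value. Until the last step, $E$ and $\mathcal E$ refer to this conditional law. Put $\zeta=\gamma-H\in(H,r]$ and $\Lambda=\Lambda_W$.

*Condition (A2).* Let $k=|S|$ and $c_1=1/(8rk^2)$. Call a step $a\in[h,2h]$ good if
$$|s-s'-ja|\ge c_1h\quad\text{for all }s,s'\in S,\ 1\le|j|\le r.$$
Each triple $(s,s',j)$ excludes an interval of length at most $2c_1h$, so the good steps have measure at least $h/2$.

Choose a smooth cutoff $\chi$ that equals one within $c_1h/4$ of $S$ and vanishes beyond distance $c_1h/2$, with $j$th derivative $O(h^{-j})$. Its $\mathbb S^b$ norm is $O(h^{1/2-b})$ for every $b\ge0$.

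Let $\xi$ be a linear combination of the values at $S$ with $\operatorname{var}\xi(G)=1$. By fact 2 there is a unit vector $\varphi_0\in\mathcal H$ with $\xi(\varphi_0)=1$. Put $\varphi=\chi\varphi_0$. In the version with averages, let $\xi$ involve the integrals too, and put $\varphi=(\chi\psi)'$ with $\psi(t)=\int_0^t\varphi_0$. The space $\mathbb S^b$ is an algebra for $b>1/2$. Using this with $b=\nu+1/2$, or with $b=\nu+3/2$ after cutting off $\psi$ outside a fixed interval, gives $\|\varphi\|_{\mathcal H}\le Ch^{-H}$.

For a good step, $\xi(\varphi)=1$, while $\xi'(\varphi)=0$ for every linear combination $\xi'$ of the values and integrals shifted by $ja$, $1\le|j|\le r$. Fact 2 gives
$$\operatorname{var}\{\xi(G)-\xi'(G)\}\ge ch^{2H}.\tag{4}$$
The largest squared canonical correlation between the unshifted and shifted variables is therefore at most $1-ch^{2H}$. Now $\Delta_{a,l}v$ is a nonzero integer multiple of $v$ plus a function of the shifted variables. Fact 3 yields $E(\Delta_{a,l}v)^2\ge ch^{2H}\operatorname{var}(v)$ for good $a$. Hence
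$$\mathcal E(v)\ge ch^{2H}\operatorname{var}(v).\tag{5}$$

*Condition (A1).* Fix $a$. Let $\tau$ be the shift by $a$, which is unitary on $L^2(Q)$, and put $\Delta=\tau-1$. Then $\Delta_{a,l}=\tau^{-l}\Delta^r$ and $D_a=(\Delta^r)^*\Delta^r$.

By the Sobolev assumption, $u\mapsto W(\cdot-u)$ is Hölder of order $\zeta$ into $\mathcal H$. By fact 1, $\varphi\mapsto\Lambda_\varphi$ is smooth into $L^p(Q)$ for every finite $p$, with derivatives bounded on bounded sets. Consequently
$$\|\Delta^j\Lambda\|_{L^p(Q)}\le C_ph^{\min(j,\zeta)},\qquad \|\Lambda^{-1}\|_{L^p(Q)}\le C_p.\tag{6}$$
It follows that
$$|E(D_av)|=|E_Q(\Delta^r\Lambda\,\Delta^rv)|\le\|\Lambda^{-1/2}\Delta^r\Lambda\|_{L^2(Q)}\{E(\Delta^rv)^2\}^{1/2}\le Ch^\zeta\{E(\Delta^rv)^2\}^{1/2}.$$
Averaging over $a$ gives (A1).

*Condition (A3).* Subtracting $E_Q(v)$ from $v$ leaves $\mathcal E(v)$ unchanged. By (A1), it changes $E(vDv)$ by at most $\mathcal E(v)/4+Ch^{2\zeta}$. We may thus assume $E_Q(v)=0$ and $|v|\le2$, and it suffices to prove
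$$|E(vDv)-\mathcal E(v)|\le\mathcal E(v)/4+Ch^{2\zeta}.\tag{7}$$
The discrete Leibniz rule gives
$$E(vD_av)=E_Q\{\Delta^r(\Lambda v)\,\Delta^rv\}=\sum_{j=0}^r\binom rjE_Q\{\Delta^j\Lambda\cdot\tau^j\Delta^{r-j}v\cdot\Delta^rv\}.\tag{8}$$
Let $\sigma$ and $d_a$ be the $L^2(Q)$ norms of $v$ and $\Delta^rv$, and put $M_a=d_a^2+h^{2H}\sigma^2$. The spectral theorem and Hölder's inequality give $\|\Delta^{r-j}v\|_{L^2(Q)}\le d_a^{1-j/r}\sigma^{j/r}$. Therefore
$$E_Q|\tau^j\Delta^{r-j}v\cdot\Delta^rv|\le h^{-jH/r}M_a.$$
The product inside this expectation is bounded. For any fixed $\eta\in(0,1)$, Hölder's inequality and (6) thus bound each term of (8) with $j\ge1$ by $Ch^{c_2}M_a^{1-\eta}$, where
$$c_2=\min_{1\le j\le r}\{\min(j,\zeta)-jH/r\}>0.$$
The term $j=0$ differs from $E(\Delta_{a,l}v)^2=E_Q\{\tau^l\Lambda\,(\Delta^rv)^2\}$ by an amount obeying the same bound.

By (5) applied under $Q$, the average of $M_a$ over $a$ is at most $CE_QJ(v)$. Since $J(v)$ is bounded, (6) also gives
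$$E_QJ(v)=E\{J(v)/\Lambda\}\le C\mathcal E(v)^{1-\eta}.$$
Averaging over $a$ and using Jensen's inequality, we obtain
$$|E(vDv)-\mathcal E(v)|\le Ch^{c_2}\mathcal E(v)^{(1-\eta)^2}.$$
Choose $\eta$ so that $c_2/\{1-(1-\eta)^2\}\ge2\zeta$. Young's inequality then gives (7).

*Removing the conditioning.* Conditions (A1) and (A3) are preserved by averaging over $(X,W)$. For two values $\varphi,\varphi'$ of $W$, the chi-squared divergence between the conditional laws is $\exp(\|\varphi-\varphi'\|_{\mathcal H}^2)-1\le C$. Hence
$$\{E(v\mid X,W=\varphi)-E(v\mid X,W=\varphi')\}^2\le C\operatorname{var}(v\mid X,W=\varphi').$$
The variance decomposition now gives $\|v-\bar v\|^2\le CE\operatorname{var}(v\mid X,W)$, so (5) implies (A2). ∎

### A.2 Part (b)

Condition on $X$ and fix $S$. For small $u$, the probabilities of the finitely many values of $Y(S+u)$ are bounded below and Hölder of order $\gamma$ in $u$. Thus $|E(Dv)|\le Ch^\gamma\operatorname{var}(v)^{1/2}$.

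Let $u<u'$ be shifts of order $h$. A pair of configurations that differ in one coordinate occurs at these shifts with probability $(u'-u)$ times a positive constant, up to $O(h^2)$. Pairs that differ in more coordinates have probability $O(h^2)$. Hence
$$E(v_u-v_{u'})^2=|u-u'|\,\mathcal D(v)+O(h^2)\operatorname{var}(v),$$
for a quadratic form $\mathcal D(v)\asymp\operatorname{var}(v)$.

Both $\mathcal E(v)$ and $E(vDv)-\frac12E\{D(v^2)\}$ are averages of linear combinations of these squared increments. The two combinations coincide when the increments depend only on $|u-u'|$, because the coefficients of $D_a$ are the autocorrelations of those of $\Delta_{a,l}$. Both quantities therefore equal
$$c_rh\,\mathcal D(v)+O(h^2)\operatorname{var}(v),$$
where $c_rh>0$ is the corresponding averaged squared difference of Brownian motion. For small $h$ this gives (A2), and then (A1). Finally,
$$|E\{D(v^2)\}|\le Ch^\gamma\operatorname{var}(v)^{1/2}\le\mathcal E(v)/4+Ch^{2\gamma-1},$$
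which gives (A3). Averaging over $X$ completes the proof. ∎

## B Proof of Theorem 2

Let $w^\circ$ attain $\delta$, and put $e^\circ=E(\pi w^\circ\mid X)\in[\kappa,1/\kappa]$. Write
$$\eta=h^{\gamma-H}+\delta+\{\log(2N/\alpha)/n\}^{1/2}.$$
For a pair $(w,w')$, let $g=w/w'$ and $z=\mathcal E(g)^{1/2}$. The functions $g$, $e^\circ g$ and $(e^\circ)^{1/2}g$ are bounded, so (A1)–(A3) apply to them after rescaling.

The summand defining $T(w,w')$ is bounded, and its square is at most $CJ(g)$. Bernstein's inequality and a union bound show that, with probability at least $1-\alpha$, all pairs satisfy
$$|T(w,w')-ET(w,w')|\le C(\eta z+\eta^2).\tag{9}$$
We work on this event.

First take $w=w^\circ$. By (A1), the bound $\|Dg\|\le Cz$ and $\pi\ge\kappa$,
$$ET(w^\circ,w')\le|E\{D(e^\circ g)\}|+\delta\|Dg\|-\frac{\kappa^2}4z^2\le C\eta z-\frac{\kappa^2}4z^2.$$
Adding (9) and maximising over $z$ gives $\max_{w'}T(w^\circ,w')\le C\eta^2$.

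Next take $w'=w^\circ$, so that
$$\pi w=e^\circ g+(\pi w^\circ-e^\circ)g.\tag{10}$$
Condition (A3) for $(e^\circ)^{1/2}g$ gives $E(e^\circ gDg)\ge\kappa z^2/2-C\eta^2$. The second term of (10) changes $E(\pi wDg)$ by at most $C\delta z$, and the expected penalty is at most $\kappa z^2/4$. With (9), this yields
$$T(w,w^\circ)\ge\frac\kappa4z^2-C(\eta z+\eta^2).$$

By (2), $T(\hat w,w^\circ)\le\max_{w'}T(w^\circ,w')\le C\eta^2$. Hence $z\le C\eta$ for $g=\hat w/w^\circ$. Finally, (10) and (A2) give
$$I(\hat w)\le\|\pi\hat w-e^\circ\bar g\|\le C(\|g-\bar g\|+\delta)\le Ch^{-H}\eta.\qquad∎$$

## C Proof of Theorem 3

For $1\le R\le\infty$, define
$$\rho_R(t)=\int_{|\omega|\le R}e^{i\omega(t-t_0)}f(\omega)\,d\omega.$$
Then $\rho_\infty(t)=\operatorname{cov}\{G(t),G(t_0)\}$ and $\|\rho_R\|_{\mathcal H}\le1$. The law $Q_\pm$ of $\pm\varepsilon\rho_\infty+G$ has $Q$-density $\exp\{\pm\varepsilon Y(t_0)-\varepsilon^2/2\}$.

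*Part (a).* By (1),
$$\|\rho_\infty-\rho_R\|_{\mathcal H}^2=\int_{|\omega|>R}f\le CR^{-2H},\qquad \|\rho_R\|_{\mathbb S^{\gamma+1/2}}\le CR^{\gamma-2H}.$$
The second bound also holds for the Hölder norm of order $\gamma$, so the construction applies to model (3) as well. Set
$$R=(n/K)^{1/(2\gamma-2H)},\qquad \varepsilon=c_0R^{2H-\gamma},$$
with $c_0$ small. Let $P_\pm$ be the law of $\pm\varepsilon\rho_R+G$. Let $\pi_\pm$ be $\frac12\exp\{\mp\varepsilon Y(t_0)+\varepsilon^2/2\}$ truncated to $[1/4,1]$.

The squared Hellinger distance between $P_\pm$ and $Q_\pm$ is at most $C\varepsilon^2R^{-2H}$, and applying the same missingness mechanism to both cannot increase it. Further, $\pi_\pm\,dQ_\pm=\frac12dQ$ wherever $|Y(t_0)|\le1/(2\varepsilon)$. Under $Q$ and $Q_\pm$, the complementary event has probability at most
$$Ce^{-c/\varepsilon^2}\le C\varepsilon^{2+2H/(\gamma-2H)}\le C\varepsilon^2R^{-2H}.$$
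The observed laws under $(P_+,\pi_+)$ and $(P_-,\pi_-)$ are therefore within squared Hellinger distance $C\varepsilon^2R^{-2H}=Cc_0^2K/n$.

Let $X$ be uniform on $\{1,\dots,K\}$, and assign a sign to each of its values. Changing one sign moves the law of one observation by squared Hellinger distance at most $Cc_0^2/n$. For small $c_0$, it moves the law of the sample by at most $1/2$ in total variation.

We next show that the two signs require different weights. Let $\lambda$ be the measure $\min(P_+,P_-)$ restricted to $\{|Y(t_0)|\le1\}$. On this event, every $w\ge1$ satisfies
$$\log(\pi_-w)-\log(\pi_+w)=2\varepsilon Y(t_0).$$
The logarithm is Lipschitz on $[1/4,\infty)$. Taking differences between two paths, squaring and integrating gives
$$\operatorname{var}_{P_+}(\pi_+w)+\operatorname{var}_{P_-}(\pi_-w)\ge c\varepsilon^2\iint\{y(t_0)-y'(t_0)\}^2\,d\lambda(y)\,d\lambda(y')\ge c\varepsilon^2.$$
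The last step holds because $P_\pm$ are within $C\varepsilon$ of $Q$ in total variation.

Now $I(\hat w)^2$ is the average of the $K$ conditional variances. Fix one value of $X$ and all the other signs. The expected conditional variances under the two remaining choices sum to at least $c\varepsilon^2/2$, by the last display and the total variation bound. Averaging over signs and values of $X$, as in Assouad's lemma, gives $\max E\{I(\hat w)^2\}\ge c\varepsilon^2$.

For $K=1$ the two means differ by $2\varepsilon\rho_R$. The $L^2[0,1]$ norm of $\rho_R$ is positive and continuous in $R\in[1,\infty]$, hence bounded below. The same two-point argument gives the bound for $\mu$.

*Part (b).* If $\gamma<2H$, then $\rho_\infty\in\mathbb S^{\gamma+1/2}$. Fix a small $\varepsilon>0$. Let $\pi$ be logistic with linear predictor $\varepsilon Y(t_0)-\varepsilon^2/2$. Then $\pi\,dQ=(1-\pi)\,dQ_+$. Thus $(Q,\pi)$ and $(Q_+,1-\pi)$ have the same observed law and different means. ∎

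## D Proof of Theorem 4

Write $G(t)=\lambda(t)^\top G(S)+G^\circ(t)$, where $G^\circ$ is independent of $G(S)$. Since $\pi$ depends only on $U$, the process $G^\circ$ is independent of $(U,Z)$. The regression
$$Y(t)=\theta(t)^\top X+\lambda(t)^\top Y(S)+G^\circ(t)$$
therefore holds among the respondents. The matrix $E(ZUU^\top)$ is nonsingular, so $\hat\theta-\theta$ and $\hat\lambda-\lambda$ are $O_P(n^{-1/2})$ uniformly in $t$.

Let $B$ and $\Omega$ be the population counterparts of $\hat B$ and $\hat\Omega$. For $b\in\mathbb R^k$, stationarity gives
$$b^\top\operatorname{cov}\{DG(S),G(S)\}\,b=\mathcal E\{b^\top G(S)\}\asymp h^{2H}|b|^2.$$
The lower bound follows from (4), and the upper bound from (1) and $r>H$. This covariance matrix is symmetric, so all singular values of $B$ are of order $h^{2H}$.

Also $\operatorname{var}\{b^\top DG(S)\}\asymp h^{2H}|b|^2$. The upper bound follows from $(Dv)^2\le CJ(v)$. For the lower bound, apply fact 2 to $\sum_ib_i\chi_0\{(t-s_i)/h\}$, where $\chi_0$ is a smooth bump supported in $(-1/2,1/2)$ with $\chi_0(0)=1$. Conditioning on $G(S)$ removes only $O(h^{4H})|b|^2$ of this variance. Hence all eigenvalues of $\Omega$ are of order $h^{2H}$. It follows that
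$$\hat B-B=O_P(h^Hn^{-1/2})=o_P(h^{2H}),\qquad \Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\overset P\to I_k.$$

Put $y^*=\{\bar X^\top\beta(s)\}_{s\in S}$ and $z=(\bar X^\top,y^{*\top})^\top$. Then $\theta(t)^\top\bar X+\lambda(t)^\top y^*=\bar X^\top\beta(t)$. Given all $(U_i,Z_i)$, the vector $\xi=\hat A\bar X+\hat By^*$ is Gaussian. Its mean is the difference $D$ of the curve $\bar X^\top\beta$ at $S$, which is $O_P(h^\gamma)$. Its covariance is $\ell\Omega$, where
$$\ell=z^\top\Big(\sum_iZ_iU_iU_i^\top\Big)^{-1}z.$$
Since $X$ contains a constant, $n\ell$ converges in probability to a positive limit. By construction,
$$\hat y-y^*=-\hat B^{-1}\xi,\qquad \hat\mu(t)-\mu(t)=\hat\lambda(t)^\top(\hat y-y^*)+O_P(n^{-1/2}),\tag{11}$$
uniformly in $t$. This proves the rate, and shows that $\hat\ell/\ell\to1$ in probability.

If $nh^{2(\gamma-H)}\to0$, the mean of $\xi$ is negligible relative to its standard deviation. Therefore
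$$(\hat y-y^*)^\top\hat V^{-1}(\hat y-y^*)=\xi^\top\hat\Omega^{-1}\xi/\hat\ell\overset d\to\chi^2_k.$$
Coverage follows from (11) and the Cauchy–Schwarz inequality. The eigenvalues of $\hat V$ are of order $(nh^{2H})^{-1}$, and $h$ is polynomially small in $n$, which gives the width.

Finally, under MAR, $\hat\mu_{OR}(S)-y^*=O_P(n^{-1/2})$. This is negligible after multiplication by $\hat V^{-1/2}$, so the test statistic has the same chi-squared limit. ∎
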